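# LINEAR CONVERGENCE OF THE EXTRAGRADIENT METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH A RANDOMLY PERTURBED BINDING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a continuous pseudomonotone bifunction, convex in its second variable, on a compact convex set in $R^n$, together with a convex constraint whose affine part is perturbed at random. We prove that, with high probability, the problem has a unique solution and a global Lipschitz error bound whenever it is feasible and the constraint excludes the equilibria of the problem without it. Under the usual Lipschitz-type condition, the extragradient algorithm then converges Q-linearly from every feasible starting point. The iteration count is polynomial in the dimension, the scale of the data, and the reciprocals of the noise level, the failure probability and the margin by which the constraint binds. Neither the randomness nor the binding condition can be dropped. The proof rests on a quantitative regularity theorem for choice rules that satisfy the weak axiom of revealed preference.

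**Key words:** Equilibrium problem, pseudomonotonicity, extragradient method, error bound, smoothed analysis.

**AMS Mathematics Subject Classification:** 65K10, 90C33, 90C31.

## 1 Introduction and the Problem Statement

Let $C\subset R^n$ be compact and convex, let $h:C\to R$ be convex, and let $f:C\times C\to R$ vanish on the diagonal. We identify $\theta=(q,\tau)\in R^{n+1}$ with the affine function $\theta(x)=\langle q,x\rangle-\tau$ and put
$$K_\theta:=\{x\in C:\ h(x)\le\theta(x)\}.$$
Our subject is the equilibrium problem, in the sense of [3],
$$\text{Find } x^*\in K_\theta \text{ such that } f(x^*,y)\ge0\ \text{ for all } y\in K_\theta. \tag{$EP_\theta$}$$
Here $K_0$ is the nominal feasible set and $\theta$ is a random error in the constraint.

The extragradient method of Korpelevich [8] was carried over to equilibrium problems by Flåm and Antipin [5] and, for pseudomonotone bifunctions, by Quoc and Muu [14]. Each iteration solves two strongly convex programs. Theorem 3.1(iii) of [14] asserts Q-linear convergence under pseudomonotonicity and the Lipschitz-type condition of Mastroeni [9]. Its proof shows only that the quotient of successive errors is at most one, and this quotient can tend to one (Example 1 below). Linear rates are known under further assumptions, such as an error bound [21] or strong pseudomonotonicity [12]. Under the Minty condition, the ellipsoid method of [1] finds an $\epsilon$-solution of a Lipschitz variational inequality in time polynomial in $n$ and $\log(1/\epsilon)$, but it does not bound the distance to a solution.

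One may ask whether the assertion of [14] is true for most problems, in the sense of the smoothed analysis of Spielman and Teng [18]. Polynomial bounds of this kind are known for gradient methods on matrix games [2], for a primal-dual method on random linear programs [22], and for Frank–Wolfe dynamics with strongly monotone linear operators [23]. For a monotone operator, Mignot's theorem [10] gives a local error bound after almost every linear tilt, and such a bound yields linear convergence of the proximal point method [16]. All these results concern monotone problems. Linear tilts are unsuitable for pseudomonotone problems, since arbitrarily small ones can destroy pseudomonotonicity (Example 3).

In this paper we perturb the constraint and leave $f$ unchanged, so the problem stays pseudomonotone. Suppose that the perturbed problem is feasible and that the constraint binds. Outside an event of probability $p$, we obtain a global error bound whose constant grows like $n\log n/(\sigma p)$, where $\sigma$ is the noise level (Theorem 3.2). This order is optimal up to the logarithm. Under the Lipschitz-type condition it gives Q-linear convergence of the unmodified algorithm of [14] (Theorem 4.1). Entrywise Gaussian perturbation of a linear system $Ax\le b$ is a special case. The error bound needs no differentiability, semialgebraicity or monotonicity. To our knowledge, these are the first smoothed bounds of this kind for pseudomonotone problems.

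Section 2 gives examples and shows that the solutions of $(EP_\theta)$ obey the weak axiom of revealed preference. Section 3 derives the error bound from that axiom. Sections 4 and 5 treat the extragradient algorithm and a line-search version. Section 6 contains a lower bound.

## 2 Examples and a Revealed Preference Formulation

Recall that $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$. The following is assumed throughout.

**Hypothesis (H):** *$C\subseteq[-D,D]^n$ is nonempty, compact and convex, with diameter $\Delta$, and $D>0$. The function $h$ is continuous and convex. The bifunction $f$ is continuous and pseudomonotone on $C$, $f(x,x)=0$, and each $f(x,\cdot)$ is convex.*

By Fan's inequality [4], the equilibrium problem for $f$ has a solution on every nonempty compact convex subset of $C$. Let $S$ be its solution set on $C$ itself. This set is nonempty and compact.

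**Definition 2.1.** We call $\theta$ *binding* if $K_\theta\ne\emptyset$ and $K_\theta\cap S=\emptyset$. For such $\theta$ we put
$$\mu(\theta):=\min_{y\in K_\theta}\max_{u\in C}\,[-f(y,u)],\qquad H(\theta):=\max_{u\in C}\,[h(u)-\theta(u)].$$

Both numbers are positive. The *margin* $\mu(\theta)$ measures how far the feasible points are from being equilibria on $C$.

**Hypothesis (R):** *The $n+1$ coordinates of $\theta$ are independent, and each has a unimodal density bounded by $1/\sigma$.*

This covers Gaussian coordinates of standard deviation $\sigma$ and uniform coordinates on intervals of length $\sigma$.

**2.1. Examples.** In each example $f(x,y)=\langle F(x),y-x\rangle$, so the algorithm of [14] is Korpelevich's method with step $\rho$.

*1. Randomness is needed.* Take $C=[-1,1]^2$, $F(x)=(x_1^3,1)$ and $h(x)=-x_2$. Then $S=\{(0,-1)\}$ and $\theta=0$ is binding. For $0<\rho<1/3$ and $0<t_0\le1$, the iterates from $(t_0,0)$ are $(t_k,0)$, where
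$$t_{k+1}=t_k-\rho(t_k-\rho t_k^3)^3.$$
Thus $t_k\downarrow0$ and $t_{k+1}/t_k\to1$.

*2. The binding condition is needed.* Take $C=[-1,1]$, $F(x)=x^3$ and $h\equiv-1$. Then $K_\theta=C$ for all small $\theta$, and the same slow recursion occurs.

*3. Linear tilts leave the class.* The map $F(x)=(0,2+x_1^2)$ is pseudomonotone on $[-1,1]^2$. Let $w_1\neq0$ and $w_2>-2$, and take an interior point $x$ with $x_1w_1>0$. The vector $k=(2+x_1^2+w_2,-w_1)$ is orthogonal to $F(x)+w$. The derivative of $\langle F(x+tk)+w,k\rangle$ at $t=0$ is $2x_1k_1k_2<0$. Hence $F+w$ is not pseudomonotone.

**2.2. Revealed Preference Formulation.** We regard $\theta$ as a budget and a solution as a choice from that budget. Condition (2.1) below is a form of Samuelson's weak axiom [17]. For the connection between that axiom and pseudomonotonicity, see [6].

**Definition 2.2.** A set $G\subset C\times R^{n+1}$ is a *choice rule* if every $\theta$ occurs in some pair $(x,\theta)\in G$ and, for all $(x^1,\theta_1),(x^2,\theta_2)\in G$,
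$$(\theta_2-\theta_1)(x^1)>0\quad\text{implies}\quad(\theta_2-\theta_1)(x^2)\ge0. \tag{2.1}$$
Given $v\in R^n$ and $\beta\ge0$, a point $y\in C$ is a *$(v,\beta)$-choice at $\theta$* if, for all $(u,\theta')\in G$,
$$(\theta'-\theta)(y)>0\quad\text{implies}\quad(\theta'-\theta)(u)\ge\langle v,u-y\rangle-\beta. \tag{2.2}$$

Write $g_\theta:=\theta-h$. This function is concave, and $K_\theta=\{g_\theta\ge0\}$. Let $G_f$ be the set of pairs $(x,\theta)$ of one of the following types:

(a) $x$ maximizes $g_\theta$ on $C$, and $g_\theta(x)\le0$;

(b) $g_\theta(x)=0$, and $f(x,y)>0$ for all $y\in C$ with $g_\theta(y)>0$;

(c) $x$ maximizes $g_\theta$ on $S$, and $g_\theta(x)\ge0$.

**Lemma 2.1** *$G_f$ is a choice rule.*

**Proof.** Fix $\theta$. If $K_\theta$ is empty there is a pair of type (a), and if $K_\theta$ meets $S$ there is one of type (c). Otherwise let $x$ solve $(EP_\theta)$. Since $x\notin S$, there is $y^0\in C$ with $f(x,y^0)<0$. Suppose that $g_\theta(y)>0$ and $f(x,y)\le0$. Then the points of the segment $(y,y^0]$ close to $y$ are feasible and make $f(x,\cdot)$ negative, which is impossible. Taking $y=x$ also shows that $g_\theta(x)=0$. So $(x,\theta)$ is of type (b).

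Now suppose that two pairs violate (2.1). With $g_j=g_{\theta_j}$ and $s_j=g_j(x^j)$, this means
$$g_2(x^1)>s_1,\qquad g_1(x^2)>s_2.$$
These conditions are symmetric in the two pairs.

If the first pair is of type (a), then $s_2<s_1\le0$. The second pair must then be of type (a), which gives $s_1<s_2$, a contradiction. So neither pair is of type (a). Hence $s_1,s_2\ge0$, $g_2(x^1)>0$ and $g_1(x^2)>0$.

If both pairs are of type (c), we again get $s_2<s_1<s_2$. So we may assume that the first is of type (b), and then $f(x^1,x^2)>0$. But $f(x^2,x^1)\ge0$, whether the second pair is of type (b) or (c). This contradicts pseudomonotonicity. □

The next lemma turns approximate solutions into approximate choices.

**Lemma 2.2** *Let $\theta$ be binding, $\mu=\mu(\theta)$ and $H=H(\theta)$. Let $y\in K_\theta$, $w\in R^n$ and $\beta\ge0$ satisfy*
$$f(y,u)\ge\langle w,u-y\rangle-\beta\qquad\forall u\in K_\theta. \tag{2.3}$$
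*If $\Delta\|w\|+\beta\le\mu/2$, then $y$ is a $(\kappa w,\kappa\beta)$-choice at $\theta$ for $G_f$, for some $\kappa\in[0,2H/\mu]$.*

**Proof.** Put $\psi(u)=f(y,u)-\langle w,u-y\rangle+\beta$. No point of $C$ makes both convex functions $\psi$ and $-g_\theta$ negative. By separation (see [15, §21]), there are $\kappa,\kappa'\ge0$, not both zero, with $\kappa\psi\ge\kappa'g_\theta$ on $C$.

At a minimizer of $f(y,\cdot)$ on $C$ we have $\psi\le-\mu/2$ and $g_\theta\ge-H$. Thus $\kappa\mu/2\le\kappa'H$. We may therefore take $\kappa'=1$, and then $\kappa\le2H/\mu$.

Let $(u,\theta')\in G_f$ and $(\theta'-\theta)(y)>0$. Then $g_{\theta'}(y)>0$, so the pair is of type (b) or (c). In both cases $g_{\theta'}(u)\ge0$ and $f(u,y)\ge0$, whence $f(y,u)\le0$. Consequently
$$(\theta'-\theta)(u)\ge-g_\theta(u)\ge-\kappa\psi(u)\ge\kappa\langle w,u-y\rangle-\kappa\beta.\qquad\square$$

## 3 The Error Bound

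**Theorem 3.1** *There is an absolute constant $\gamma$ with the following property. For every choice rule $G$ and every $\lambda>0$ there is a Borel set $N\subset R^{n+1}$ such that:*

(i) *under (R), $\ \mathbb P(\theta\in N)\le\gamma\lambda\,n\log(2n)\,D(1+D)/\sigma$;*

(ii) *if $\theta\notin N$, $(x,\theta)\in G$, and $y$ is a $(v,\beta)$-choice at $\theta$, then*
$$\|y-x\|^2\le\frac{8\|v\|^2}{\lambda^2}+\frac{4\beta}{\lambda}. \tag{3.1}$$

The proof has three ingredients. The first is an analogue of Minty's parametrization [11]. The second shows that returning from this parametrization does not increase volume, by an injection similar in spirit to Ta-Shma's proof of the isolation lemma [20]. The third is a maximal inequality in the plane, applied to coordinate sections. Coordinate sections were used for convex functions in [7, §9].

Conditions (2.1) and (2.2) persist when $G$ is replaced by its closure. They also persist when each fibre $G(\theta)=\{x:(x,\theta)\in G\}$ is then replaced by its convex hull, and this second operation keeps $G$ closed. We may therefore assume that $G$ is closed and has convex fibres.

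For $x\in R^n$ let $\ell_x:=(x,\|x\|^2/2)$. As an affine function, it satisfies
$$(\ell_{x'}-\ell_x)(u)=\tfrac12\big(\|u-x\|^2-\|u-x'\|^2\big). \tag{3.2}$$
Lebesgue measure is denoted by $|\cdot|$.

**Lemma 3.1** *For each $\omega\in R^{n+1}$ there is exactly one $x=X(\omega)$ with $(x,\omega-\lambda\ell_x)\in G$. If $x^j=X(\omega_j)$ and $\chi=\omega_2-\omega_1$, then*
$$\frac\lambda2\|x^2-x^1\|^2\le\max\{-\chi(x^1),\ \chi(x^2)\}. \tag{3.3}$$
*In particular, $X$ is continuous.*

**Proof.** Existence follows from Kakutani's theorem, applied to $x\mapsto G(\omega-\lambda\ell_x)$ on $C$. Let $(x^j,\theta_j)\in G$ with $\theta_j=\omega_j-\lambda\ell_{x^j}$, and put $d=\theta_2-\theta_1$. By (3.2),
$$d(x^1)=\chi(x^1)+\tfrac\lambda2\|x^2-x^1\|^2,\qquad d(x^2)=\chi(x^2)-\tfrac\lambda2\|x^2-x^1\|^2.$$
By (2.1), either $d(x^1)\le0$ or $d(x^2)\ge0$. This is (3.3). Uniqueness and continuity follow from it. □

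Define the continuous map $J(\omega):=\omega-\lambda\ell_{X(\omega)}$.

**Lemma 3.2** *$|J(E)|\le|E|$ for every open set $E\subset R^{n+1}$.*

**Proof.** An open set is an increasing union of compact sets, so it suffices to treat compact $E$. For $\theta\in J(E)$, let $\omega(\theta)$ be the lexicographically smallest point of $E\cap J^{-1}(\theta)$, and put $x(\theta)=X(\omega(\theta))$. These maps are Borel. Moreover $(x(\theta),\theta)\in G$ and $\omega(\theta)=\theta+\lambda\ell_{x(\theta)}$.

Fix $\varepsilon>0$. By Fubini's theorem, there is a translate of the grid $\varepsilon\mathbb Z^n$ in which $x(\theta)$ has a unique nearest point $a(\theta)$ for almost every $\theta\in J(E)$. For those $\theta$ put
$$\Psi(\theta)=\theta+\lambda\ell_{a(\theta)}.$$

The map $\Psi$ is injective. Indeed, suppose that $\Psi(\theta_1)=\Psi(\theta_2)$ with $\theta_1\ne\theta_2$. Then the points $a^j=a(\theta_j)$ are distinct, and
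$$(\theta_2-\theta_1)(u)=\tfrac\lambda2\big(\|u-a^2\|^2-\|u-a^1\|^2\big).$$
This is positive at $x(\theta_1)$ and negative at $x(\theta_2)$, contrary to (2.1).

Since $\Psi$ is injective and is a translation on each of finitely many Borel pieces, it preserves measure. Its image lies within distance $O(\varepsilon)$ of $E$. Letting $\varepsilon\to0$ proves the claim. □

Now let $\varphi:R^2\to[-D,D]$ be continuous. We say that $\varphi$ has the *crossing property* if, on every line $t=cs+b$, the sign of $\varphi-c$ is a nondecreasing function of $s$. For $\delta\ge0$, a point $P$ is *$\delta$-regular* if
$$\big|\varphi\big(P+(s,\,s\varphi(P)+t)\big)-\varphi(P)\big|\le\tfrac12\max\big\{\delta|s|,\sqrt{\delta|t|}\big\}\qquad\forall s,t\in R. \tag{3.4}$$

**Lemma 3.3** *Let $\varphi$ have the crossing property and let $\delta>0$. In any axis-parallel rectangle of width $A$ and height $B$, the points that are not $\delta$-regular occupy a fraction at most*
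$$\frac{\gamma_0}{\delta}\Big(\frac DA+\frac{D^2}B\Big)$$
*of the area, where $\gamma_0$ is an absolute constant.*

**Proof.** Define the parallelograms
$$Q(P,r)=\{P+(s,\,s\varphi(P)+t):\ |s|\le r,\ |t|\le\delta r^2\},$$
which have area $4\delta r^3$. A point $P$ fails (3.4) exactly when
$$\max_{Q(P,r)}|\varphi-\varphi(P)|>\delta r/2 \tag{3.5}$$
for some $r>0$. Any such $r$ is at most $4D/\delta$. For each irregular $P$ in the rectangle, choose $r_P$ satisfying (3.5) and larger than half the supremum of all such $r$. Put $Q_P=Q(P,25r_P)$. By this choice,
$$|\varphi-\varphi(P)|\le25\,\delta r_P/2\quad\text{on }Q_P. \tag{3.6}$$

We say that a line of slope $c$ *crosses in* a convex set if $\varphi-c$ takes both positive and negative values on their intersection. By the crossing property, a line cannot cross in two disjoint convex sets. We measure sets of lines $t=cs+b$ by $dc\,db$.

*Step 1: many lines cross in $Q_P$.* Write $r=r_P$. After a translation and a shear, with the corresponding constant subtracted from $\varphi$, we may assume that $P=0$ and $\varphi(P)=0$. These operations preserve the crossing property and the measure on lines. So does the reflection $(s,t,\varphi)\mapsto(-s,t,-\varphi)$. We may thus assume that $\varphi(P')>\delta r/2$ at a point $P'=(s',t')$ with $|s'|\le r$ and $|t'|\le\delta r^2$.

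Consider a line $t=cs+b$ with
$$\delta r/8\le c\le\delta r/4,\qquad 2\delta r^2\le b<3\delta r^2.$$
Its point with $s=-24r$ lies to the left of $0$, on the line through $0$ of slope $c'=c-b/(24r)\in(0,c)$. Since $\varphi(0)<c'$, we have $\varphi<c'<c$ at that point.

Its point with $s=s'+24r$ lies to the right of $P'$, on the line through $P'$ of slope
$$c''=c+\frac{b-(t'-cs')}{24r}.$$
As $|t'-cs'|\le\frac54\delta r^2$, we have $c<c''<\delta r/2<\varphi(P')$. Hence $\varphi>c''>c$ at that point.

Both points satisfy $|s|\le25r$ and $|t|\le10\delta r^2$, so they lie in $Q_P$. We have found a set of lines of measure $\delta^2r_P^3/8$ that cross in $Q_P$. In the original coordinates, each has slope in $[-D,D]$ and passes within vertical distance $3\delta r_P^2\le48D^2/\delta$ of $P$.

*Step 2: covering.* The usual Vitali selection gives a countable disjoint family $\{Q_{P_k}\}$ such that every $Q_P$ meets some $Q_{P_k}$ with $r_P\le2r_{P_k}$.

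For such $P$ and $k$, put $R=25r_{P_k}$. Applying (3.6) at a common point gives $|\varphi(P)-\varphi(P_k)|\le3\delta R/2$. Hence $P-P_k=(s,\,s\varphi(P_k)+t)$ with
$$|s|\le3R,\qquad |t|\le\delta R^2+4\delta R^2+2R\cdot\tfrac32\delta R=8\delta R^2.$$
Thus $P\in Q(P_k,75r_{P_k})$. The irregular points therefore have area at most $4\cdot75^3\,\delta\sum_k r_{P_k}^3$.

*Step 3: counting lines.* The sets of lines that Step 1 assigns to the points $P_k$ are disjoint. For each slope in $[-D,D]$, their intercepts lie in an interval of length $B+DA+96D^2/\delta$. Hence
$$\frac{\delta^2}8\sum_k r_{P_k}^3\le2D\,(B+DA+96D^2/\delta).$$
Put $\kappa=(D/A+D^2/B)/\delta$. Since $D^3/(\delta^2AB)\le\kappa^2/4$, the irregular fraction is at most $64\cdot75^3(\kappa+24\kappa^2)$. This proves the lemma if $\kappa\le1$, and otherwise there is nothing to prove. □

**Proof of Theorem 3.1.** Fix $i\le n$. Regard $X_i$ as a function of the $i$-th and the last coordinates of $\omega$, with the others held fixed.

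This function has the crossing property. Indeed, let $\omega_2=\omega_1+r(e_i,c)$ with $r>0$, so that $\chi(u)=r(u_i-c)$. If $X_i(\omega_1)\ge c\ge X_i(\omega_2)$, then (3.3) forces $X(\omega_1)=X(\omega_2)$.

Let $\delta_i(\omega)\in[0,\infty]$ be the least $\delta$ for which $\omega$ is $\delta$-regular for this function. It is lower semicontinuous in $\omega$, because $X$ is continuous. Define
$$Z=\Big\{\omega:\ \lambda\sum_{i=1}^n\delta_i(\omega)>\tfrac14\Big\},\qquad N=J(Z).$$
The set $Z$ is open, so $N$ is a countable union of compact sets.

*Proof of (i).* Consider first the uniform distribution on a box $\Theta$ with side lengths $A_1,\dots,A_n,B$. Put $\kappa_i=\lambda(D/A_i+D^2/B)$. By Lemma 3.3 and Fubini's theorem, the set $\{\lambda\delta_i>t\}$ has probability at most $\gamma_0\kappa_i/t$.

We add these weak-type bounds by truncation, as in [19]. On $Z$ we have
$$\sum_i\Big(\min\{\lambda\delta_i,1\}-\frac1{8n}\Big)_+>\frac18.$$
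The $i$-th term has mean at most $\int_{1/(8n)}^1\gamma_0\kappa_i\,dt/t$. Markov's inequality gives
$$|Z\cap\Theta|/|\Theta|\le8\gamma_0\log(8n)\sum_i\kappa_i.$$

A point $\theta\in N\cap\Theta$ either lies in $J(Z\cap\operatorname{int}\Theta)$ or satisfies $\theta+\lambda\ell_x\notin\operatorname{int}\Theta$ for some $x\in C$. Points of the second kind occupy a fraction at most $2\sum_i\kappa_i$ of $\Theta$. By Lemma 3.2,
$$|N\cap\Theta|/|\Theta|\le\big(8\gamma_0\log(8n)+2\big)\sum_i\kappa_i. \tag{3.7}$$

A unimodal density bounded by $1/\sigma$ is a mixture of the uniform densities on its superlevel intervals. Under this mixture the mean reciprocal length of the interval is at most $1/\sigma$. Averaging (3.7) over the resulting boxes proves (i).

*Proof of (ii).* Put $\omega=\theta+\lambda\ell_x$. Then $X(\omega)=x$ and $J(\omega)=\theta$, so $\omega\notin Z$. Let $a=y-x$, which we may assume to be nonzero. Since $\lambda\sum_i\delta_i(\omega)\le1/4$, there is an index $i$ with
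$$a_i\ne0,\qquad \lambda\delta_i(\omega)\|a\|^2\le a_i^2/4.$$
Define
$$s=\frac{2\lambda\|a\|^2}{a_i},\qquad t=\lambda\|a\|^2,\qquad \omega'=\omega+(se_i,\ sx_i+t),$$
and let $u=X(\omega')$ and $\theta'=J(\omega')$. Then $(u,\theta')\in G$. By (3.4), $|u_i-x_i|\le|a_i|/4$, so $s(u_i-x_i)\le\lambda\|a\|^2/2$.

By (3.2), for every point $z$,
$$(\theta'-\theta)(z)=s(z_i-x_i)-t-\tfrac\lambda2\big(\|z-x\|^2-\|z-u\|^2\big).$$
Evaluating at $y$ and at $u$ gives
$$(\theta'-\theta)(y)=\tfrac\lambda2\big(\|a\|^2+\|y-u\|^2\big)>0,\qquad(\theta'-\theta)(u)\le-\tfrac\lambda2\big(\|a\|^2+\|u-x\|^2\big).$$
Now (2.2) yields
$$\tfrac\lambda2\big(\|a\|^2+\|u-x\|^2\big)\le\|v\|\|u-y\|+\beta\le\tfrac\lambda8\|u-y\|^2+\tfrac2\lambda\|v\|^2+\beta.$$
Since $\|u-y\|^2\le2\|a\|^2+2\|u-x\|^2$, inequality (3.1) follows. □

We now return to the equilibrium problem. For $p\in(0,1)$ and binding $\theta$, define $\eta=\eta(\theta,p)$ by
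$$\frac1\eta=\frac1{\mu(\theta)}\left(\Delta^2+\frac{\gamma\,n\log(2n)\,D(1+D)\,H(\theta)}{\sigma p}\right). \tag{3.8}$$

**Theorem 3.2** *Assume (H) and (R), and let $p\in(0,1)$. There is a Borel set $N_p$ with $\mathbb P(\theta\in N_p)\le p$ such that, for every binding $\theta\notin N_p$, problem $(EP_\theta)$ has a unique solution $x^*$. Moreover, whenever $y\in K_\theta$, $w\in R^n$ and $\beta\ge0$ satisfy (2.3),*
$$\|y-x^*\|^2\le\frac{32\|w\|^2}{\eta^2}+\frac{8\beta}\eta. \tag{3.9}$$

**Proof.** Apply Theorem 3.1 to $G_f$ with
$$\lambda=\frac{\sigma p}{\gamma n\log(2n)D(1+D)},$$
and let $N_p$ be the resulting set. Fix a binding $\theta\notin N_p$ and a point $x^*$ with $(x^*,\theta)\in G_f$. By (3.8), $\eta\le\lambda\mu/H$ and $\eta\le\mu/\Delta^2$.

If $\Delta\|w\|+\beta\le\mu/2$, then Lemma 2.2 and (3.1) give (3.9). Otherwise $\|w\|>\mu/(4\Delta)$ or $\beta>\mu/4$. In either case the right side of (3.9) exceeds $\Delta^2$, so (3.9) holds again.

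Taking $w=0$ and $\beta=0$ shows that every solution equals $x^*$. A solution exists by Fan's inequality. □

## 4 The Extragradient Algorithm for $(EP_\theta)$

**4.1. Description of the Algorithm.** For $x\in K_\theta$ and $\rho>0$, let
$$y=\operatorname*{argmin}_{u\in K_\theta}\big\{\rho f(x,u)+\tfrac12\|u-x\|^2\big\},\qquad z=\operatorname*{argmin}_{u\in K_\theta}\big\{\rho f(y,u)+\tfrac12\|u-x\|^2\big\}. \tag{4.1}$$
With these points we associate
$$R^2=\|x-y\|^2+\|y-z\|^2,\qquad E=f(x,z)-f(x,y)-f(y,z).$$

**ALGORITHM 1** ([14]).

**Step 0:** Choose $x^0\in K_\theta$ and $\rho>0$, and let $k=0$.

**Step 1:** Compute $y$ and $z$ from (4.1) with $x=x^k$.

**Step 2:** Put $x^{k+1}=z$, increase $k$ by one, and repeat Step 1.

The Lipschitz-type condition of [9, 14] is
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad\forall x,y,z\in C. \tag{4.2}$$

**Theorem 4.1** *Assume (H), (R) and (4.2), and let $\alpha:=2\rho\max\{c_1,c_2\}<1$. For every binding $\theta\notin N_p$, every $x^0\in K_\theta$ and every $k\ge0$,*
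$$\|x^{k+1}-x^*\|^2\le\left[1-\frac{1-\alpha}{128}\Big(\frac{\rho\eta}{1+\rho\eta}\Big)^2\right]\|x^k-x^*\|^2. \tag{4.3}$$
*In particular, for $0<\epsilon<\Delta$ we have $\|x^k-x^*\|\le\epsilon$ as soon as*
$$k\ge\frac{256}{1-\alpha}\Big(1+\frac1{\rho\eta}\Big)^2\log\frac\Delta\epsilon. \tag{4.4}$$

**Proof.** Let $x=x^k$. The optimality conditions for (4.1) give, for all $u\in K_\theta$,
$$\rho[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle,\qquad\rho[f(y,u)-f(y,z)]\ge\langle x-z,u-z\rangle.$$
Adding them, we obtain
$$\rho f(y,u)\ge\langle x-z,u-y\rangle+\|y-z\|^2-\rho E\qquad\forall u\in K_\theta. \tag{4.5}$$
Condition (4.2) is used only through its consequence
$$2\rho E\le\alpha R^2. \tag{4.6}$$

By pseudomonotonicity, $f(y,x^*)\le0$. We also have the identity
$$2\langle x-z,x^*-y\rangle=\|z-x^*\|^2-\|x-x^*\|^2+\|x-y\|^2-\|y-z\|^2.$$
Thus (4.5) with $u=x^*$ gives the estimate of [14],
$$\|z-x^*\|^2\le\|x-x^*\|^2-(1-\alpha)R^2. \tag{4.7}$$

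By (4.5) and (4.6), condition (2.3) holds with $w=(x-z)/\rho$ and $\beta=R^2/(2\rho)$. As $\|w\|^2\le2R^2/\rho^2$, Theorem 3.2 yields
$$\|x-x^*\|^2\le2R^2+2\|y-x^*\|^2\le\Big(2+\frac8{\rho\eta}+\frac{128}{\rho^2\eta^2}\Big)R^2\le128\Big(1+\frac1{\rho\eta}\Big)^2R^2.$$
Substituting this in (4.7) proves (4.3), and (4.4) follows. □

Taking $\theta$ Gaussian and letting $p\to0$ gives a corrected form of the assertion in [14].

**Corollary 4.1** *Under (H), (4.2) and $2\rho\max\{c_1,c_2\}<1$, Algorithm 1 converges Q-linearly from every feasible starting point, for Lebesgue-almost every binding $\theta$.*

**Remark 4.1** The quantities $\mu(\theta)$ and $H(\theta)$ can be bounded in terms of the nominal problem. Suppose that $\min_C h\le-r$ for some $r>0$, and that $\max_{u\in C}[-f(y,u)]\ge\mu_0>0$ whenever $h(y)\le r$. Then every $\theta$ with $\max_C|\theta|\le r$ is binding, with $\mu(\theta)\ge\mu_0$ and $H(\theta)\le r+\max_Ch$.

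**4.2. Variational Inequality and Polyhedral Cases.** Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is pseudomonotone and $L$-Lipschitz on $C$. Then (4.2) holds with $c_1=c_2=L/2$, and we may take $\rho=1/(2L)$. Suppose that $K_\theta$ is nonempty, that its $r$-neighbourhood lies in $C$ for some $r>0$, and that $F$ has no zero in $K_\theta$. Then $\theta$ is binding and
$$\mu(\theta)\ge r\min_{K_\theta}\|F\|.$$

The next result treats entrywise Gaussian perturbation of linear constraints, as in [18].

**Corollary 4.2** *Let $C$ and $f$ satisfy (H) and (4.2), and let $\alpha=2\rho\max\{c_1,c_2\}<1$. Let*
$$K=\{x\in C:\ Ax\le b\},$$
*where $A$ has $m$ rows and all entries of $A$ and $b$ are independent Gaussian variables with arbitrary means and variance $\sigma^2$. With probability at least $1-p$ the following implication holds. If $K$ is nonempty and disjoint from $S$, then the equilibrium on $K$ is unique and (4.3) and (4.4) hold. Here $\eta$ is given by (3.8) with $\sigma/\sqrt m$ in place of $\sigma$, with $\mu$ the margin of $K$, and with $H=\max_{x\in C}\max_j(Ax-b)_j$.*

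**Proof.** Let $-\theta\in R^{n+1}$ be the average of the $m$ rows of the noise in $(A,b)$. Its coordinates are independent Gaussian variables of variance $\sigma^2/m$, and it is independent of the deviations of the noise rows from their average.

The convex function $h(x)=\max_j(Ax-b)_j+\theta(x)$ depends only on those deviations, and $K=K_\theta$. Condition on the deviations and apply Theorem 4.1. The failure event is a projection of a Borel set, hence measurable, so Fubini's theorem finishes the proof. □

## 5 A Line-Search Algorithm

Theorem 3.2 does not use (4.2), so it also gives rates when that condition is weakened. We choose the step by testing (4.6), which is a bifunction version of the step test in [13].

**ALGORITHM 2.**

**Data:** $x^0\in K_\theta$, $\bar\rho>0$, $\alpha\in(0,1)$, $k=0$.

**Step 1:** With $x=x^k$, compute (4.1) for $\rho=\bar\rho,\bar\rho/2,\bar\rho/4,\dots$ until (4.6) holds. Call the accepted value $\rho_k$.

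**Step 2:** Put $x^{k+1}=z$, increase $k$ by one, and repeat Step 1.

Suppose that, for some $L>0$ and $\nu\in(0,1]$ that need not be known,
$$f(x,z)-f(x,y)-f(y,z)\le L\big(\|x-y\|^2+\|y-z\|^2\big)^{(1+\nu)/2}\qquad\forall x,y,z\in C. \tag{5.1}$$
This holds for variational inequalities with a $\nu$-Hölder operator.

**Theorem 5.1** *Assume (H), (R) and (5.1), and let $\theta\notin N_p$ be binding. Then every line search terminates. Moreover:*

(i) *if $\nu=1$, then (4.3) holds with $\rho=\min\{\bar\rho,\alpha/(4L)\}$;*

(ii) *if $\nu<1$, then $\|x^k-x^*\|=O\big(k^{-\nu/(2-2\nu)}\big)$, with a constant depending only on $\eta,L,\nu,\bar\rho,\alpha$ and $\Delta$.*

**Proof.** The proof of Theorem 4.1 shows that every accepted step satisfies (4.3) with $\rho=\rho_k$. If $\nu=1$, then every $\rho\le\alpha/(2L)$ is accepted, and (i) follows.

Let $\nu<1$ and $d_k=\|x^k-x^*\|$. If $d_k=0$, then $y=z=x^*$ and the first trial is accepted. Suppose that $d_k>0$ and that a trial value $\rho$ is rejected. Then $\alpha R^2<2\rho LR^{1+\nu}$, so
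$$R\le(2L\rho/\alpha)^{1/(1-\nu)}.$$
By (4.5), condition (2.3) holds with $\|w\|\le\sqrt2R/\rho$ and $\beta=LR^{1+\nu}$. Since $\rho\le\bar\rho$, the bound (3.9) gives
$$d_k\le R+\|y-x^*\|\le M_1\rho^{\nu/(1-\nu)}.$$
Here and below, the $M_j$ are positive constants depending only on the listed quantities.

Hence the search terminates. Since $d_k\le\Delta$, we also get $\rho_k\ge M_2d_k^{(1-\nu)/\nu}$. With $\zeta=(1-\nu)/\nu$, inequality (4.3) becomes
$$d_{k+1}^2\le d_k^2\big(1-M_3d_k^{2\zeta}\big).$$
Therefore $d_{k+1}^{-2\zeta}\ge d_k^{-2\zeta}+\zeta M_3$ as long as $d_{k+1}>0$. Summing proves (ii). □

## 6 A Test Problem and a Lower Bound

We finish by showing that the dependence of $\eta$ on $n$, $\sigma$ and $p$ cannot be improved by more than a logarithm. Take $n\ge2$ and
$$C=[-1,1]^n,\qquad f(x,y)=y_n-x_n,\qquad h(x)=-x_n.$$
Let $\theta$ be uniform on $[-\sigma/2,\sigma/2]^{n+1}$, where $(n+1)\sigma\le1/2$. Then $|\theta|\le1/4$ on $C$. Every $\theta$ is binding, with $\mu(\theta)\ge3/4$ and $H(\theta)\le5/4$. So (3.8) gives
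$$1/\eta=O\big(n\log(2n)/(\sigma p)\big).$$

**Proposition 6.1** *Let $0<p\le1/2$. For this problem the following statements hold with probability at least $p$.*

(i) *The error bound (3.9) is false for every $\eta>6\sigma p/(n-1)$.*

(ii) *From some feasible starting point, Algorithm 1 needs at least $(n-1)/(2\rho\sigma p)$ iterations to halve the distance to the solution.*

**Proof.** Let $i<n$ minimize $|q_i|$. With probability at least $1-e^{-2p}\ge p$ we have $0<|q_i|\le\sigma p/(n-1)$. Assume that this occurs.

The constraint reads
$$(1+q_n)x_n\ge\tau-\sum_{j<n}q_jx_j.$$
It is active at the solution, and $x_j^*=\operatorname{sign}q_j$ for $j<n$. Let $x^0$ be obtained from $x^*$ by changing the sign of the $i$-th coordinate and adjusting the last coordinate so that the constraint stays active. Then $\|x^0-x^*\|\ge2$.

Put $w=-q_ie_i/(1+q_n)$, so that $\|w\|\le2|q_i|$. The point $x^0$ minimizes $\langle e_n-w,\cdot\rangle$ on $K_\theta$. Thus (2.3) holds with $y=x^0$ and $\beta=0$, and (3.9) forces $\eta\le6|q_i|$. This proves (i).

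Here Algorithm 1 is $x^{k+1}=\pi(x^k-\rho e_n)$, where $\pi$ is the projection onto $K_\theta$. Also $x^0=\pi(x^0-\rho e_n+\rho w)$. Since $\pi$ is nonexpansive,
$$\|x^{k+1}-x^k\|\le\|x^1-x^0\|\le2\rho|q_i|\qquad\text{for all }k.$$
Halving the distance to $x^*$ requires a total displacement of at least one, which proves (ii). □

**Remark 6.1** For fixed $\rho$, and up to logarithms, the bound (4.4) for this problem is the square of the lower bound in (ii). We do not know whether the square is necessary under (H) and (4.2). The constant $\gamma$ given by our proof is large, and we have not tried to reduce it.
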